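# The Stubborn Believer

Claude

*Autonomous unpublished manuscript*

### Learned Belief Updates, Hidden Resets, and the Golden Ratio

**Abstract.** The Wasserstein Belief Updater learns to track the belief of a partially observable Markov decision process (POMDP) by minimizing a proxy: the on-policy KL divergence between its output and the Bayes update of its own previous output. Its guarantees, however, concern the distance to the exact belief. We determine how small the proxy must be to certify that distance when the environment resets every $H$ steps on average. If resets are observable, the threshold is $H^{-2}$. If they are hidden, it is $H^{-\Phi^2}=H^{-2.618\ldots}$, where $\Phi$ is the golden ratio. Precisely, the largest belief error compatible with a proxy loss $\varepsilon$ is $\min\{1,H\sqrt\varepsilon+H^{\Phi^2}\varepsilon\}$, up to universal constants. The upper bound holds for every sensor, policy, and number of states.

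## 1 Introduction

An agent in a POMDP can act optimally from its *belief*, the conditional distribution of the state given the history. Exact beliefs are usually intractable, so Avalos et al. (2023) proposed to learn the update rule. Their *Wasserstein Belief Updater* (WBU) comes with value bounds in terms of a *belief loss*, the expected distance between the learned and exact beliefs after a whole history.

WBU does not minimize that loss. It minimizes a one-step KL divergence whose target is the Bayes update of the network's *own* previous output. Pinsker's inequality turns this proxy into a one-step Wasserstein error, but it does not say how such errors accumulate. An agent that is already wrong could stay wrong while updating almost perfectly.

The framework has one safeguard: episodes end in a reset that the agent can observe, which erases all accumulated error. In many continuing tasks the reset is not announced, as when a new user takes over an account. We therefore ask:

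> *How small must the proxy be to certify the learned belief, and what does it cost not to see the resets?*

We answer up to universal constants. The table gives the worst-case belief loss when a reset occurs with probability $1/H$ per step. Each entry is capped at $1$, and $\Phi=(1+\sqrt5)/2$.

| Average one-step loss $\varepsilon$ | Observable resets | Hidden resets |
|---|---|---|
| KL divergence | $H\sqrt\varepsilon$ | $H\sqrt\varepsilon+H^{\Phi^2}\varepsilon$ |
| Wasserstein distance | $H\varepsilon$ | $H^2\varepsilon$ |

Our main contribution is the upper right entry. It cannot be obtained through Pinsker's inequality: even with the sharp Wasserstein bound, that route requires $\varepsilon\ll H^{-4}$. The upper bound instead uses a potential that compares two beliefs at a pair of linked scales. The lower bound is a *stubborn believer*, which discards the truth gradually through a hierarchy of false explanations.

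**Other related work.** Boyen & Koller (1998) bound the long-run error of approximate filters for mixing chains and arbitrary sensors. Their one-step error is the increase in divergence *from the exact belief*, which the learner does not have. McAllester & Singh (1999) use a computable error, but require it to be small at every update, and their bound grows with time. Wang & Gorodetsky (2025) analyze online variational inference through Lipschitz constants of the Bayes update.

Time-uniform perturbation bounds are known under two-sided mixing (Le Gland & Oudjane, 2004). Del Moral & Gerber (2026) obtain them for non-compact models, in terms of the largest local error and with model-dependent constants. The contraction of McDonald & Yüksel (2020) covers all sensors only when $H<2$. Recent bounds for misspecified models assume a stronger condition of that type (Zolnouri & Cayci, 2026) or non-expansive updates (González et al., 2026). We know of no earlier sharp bound in terms of the average one-step KL loss.

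Two earlier ideas enter our proofs. Our potential extends the submartingale property of the fidelity between two filters (Rouchon, 2011). Appendix C uses the exterior product of two beliefs, which Atar & Zeitouni (1997) used to study filter stability.

## 2 Background

### 2.1 Distances between Beliefs

For distributions $b,q$ on a finite set, $d_{TV}(b,q)=\frac12\sum_s|b(s)-q(s)|$. This is the Wasserstein distance for the discrete metric, under which the guarantees of WBU are proved. The *Hellinger distance* is $d(b,q)=\|\sqrt b-\sqrt q\|_2$. We use the standard inequalities
$$d_{TV}\le d,\qquad d^2\le2,\qquad d^2\le D_{\rm KL}\le\chi^2 .$$
The letters $c,C$ denote positive universal constants, which may change between lines. We set $p=\Phi^{-2}=0.381\ldots$, so that
$$(1-p)^2=p,\qquad 3p-1=p^2,\qquad 1-p=1/\Phi,\qquad 3-p=1+\Phi=\Phi^2. \tag{1}$$

### 2.2 Exact and Learned Belief Updates

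**POMDPs.** A POMDP has finitely many states, actions, and observations, a transition function $\mathbf P(s'\mid s,a)$, an observation function $\mathcal O(o\mid s',a)$, and an initial distribution $b_0$. Actions come from an arbitrary randomized, history-dependent policy.

**Beliefs.** Fix an action $a$, and write $b\mathbf P_a$ for the one-step prediction from $b$. Let
$$Z_b(o)=\sum_sb(s)\,\mathcal O(o\mid s,a),\qquad b^o(s)=b(s)\,\mathcal O(o\mid s,a)/Z_b(o),$$
with $b^o$ arbitrary if $Z_b(o)=0$. The belief update is $\tau(b,a,o)=(b\mathbf P_a)^o$, and the exact belief is $b_t=\tau(b_{t-1},a_{t-1},o_t)$.

**Belief encoders.** An encoder $\varphi$ starts from $q_0=b_0$. Its output and its training target are
$$q_t=\varphi(q_{t-1},a_{t-1},o_t),\qquad \tilde q_t=\tau(q_{t-1},a_{t-1},o_t).$$
Our upper bounds only use that $q_t$ is a function of the history.

## 3 Trusting the Proxy

### 3.1 Resets and Losses

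**Assumption 1 (Resets).** There are $H\ge2$, a distribution $\nu$, and a transition function $\mathbf P'$ such that, with $\kappa=1/H$,
$$\mathbf P(\cdot\mid s,a)=\kappa\,\nu+(1-\kappa)\,\mathbf P'(\cdot\mid s,a).$$

This is Doeblin's condition. Resets are *observable* if no observation can be emitted both after a draw from $\nu$ and after a step of $\mathbf P'$. We do not assume this unless stated.

Write $\langle Y_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,Y_t$ for the long-run on-policy average. The belief loss, the KL proxy, and its Wasserstein counterpart are
$$L_\tau=\langle d_{TV}(b_t,q_t)\rangle,\qquad L_{\rm KL}=\langle D_{\rm KL}(q_t\,\|\,\tilde q_t)\rangle,\qquad L_{\mathcal W}=\langle d_{TV}(q_t,\tilde q_t)\rangle .$$

### 3.2 Sharp Guarantees

**Theorem 3.1 (Proxy quality).** *Let $\mathcal E(H,\varepsilon)$ be the supremum of $L_\tau$ over all POMDPs satisfying Assumption 1, all policies, and all encoders with $L_{\rm KL}\le\varepsilon$. For all $H\ge2$ and $\varepsilon>0$,*
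$$c\min\{1,\ H\sqrt\varepsilon+H^{\Phi^2}\varepsilon\}\ \le\ \mathcal E(H,\varepsilon)\ \le\ C\min\{1,\ H\sqrt\varepsilon+H^{\Phi^2}\varepsilon\}.$$

The first term comes from small biases that add up during an episode. The second comes from long periods in which the agent is confidently wrong.

**Theorem 3.2 (Wasserstein loss and observable resets).** *Under Assumption 1, $L_\tau\le2H^2L_{\mathcal W}$. If resets are observable, then $L_\tau\le2HL_{\mathcal W}$ and $L_\tau\le H\sqrt{2L_{\rm KL}}$. Each bound, capped at $1$, is optimal up to a universal constant.*

The upper bounds are proved in Appendices A and C, and the lower bounds in Appendix B.

In WBU, the POMDP defining $\tau$ is a learned latent model, while histories come from the real environment. The two are linked by an embedding $\bar s_t=\phi(s_t,o_t)$. Consider the true law of $(\bar s_{t+1},o_{t+1})$ given $(s_t,o_t,a_t)$, and the law that the model predicts from $(\bar s_t,a_t)$. Let $L_{\rm model}$ be the long-run average of their squared Hellinger distance.

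**Corollary 3.3 (Imperfect latent models).** *Suppose that the latent model satisfies Assumption 1 and that all losses are evaluated in the real environment. Then $L_\tau\le C(H\sqrt\varepsilon+H^{\Phi^2}\varepsilon)$, where $\varepsilon=L_{\rm KL}+L_{\rm model}$.*

*Remark 1 (Other divergences).* Reversing the KL divergence does not change the exponent. Theorem 3.1 holds, with constants depending on $f$, for every $f$-divergence with $f\in C^2(0,\infty)$ and $f''(1)>0$. Indeed, normalize $f(1)=f'(1)=0$. Convexity gives $f(z)\ge c_f(\sqrt z-1)^2$, and Appendix A only uses the Hellinger distance. Conversely, the examples proving Theorem 3.1 satisfy the required bounds in $\chi^2$ and have $1/32\le q_t/\tilde q_t\le3$. On that range, $f(z)\le C_f(z-1)^2$.

## 4 Learning to Disbelieve

**Intuition.** This paragraph is heuristic. Suppose that the environment sits in a state $x$ and emits a *click* exactly when it resets. The model also contains a *decoy* state that clicks half of the time. An agent sure of the decoy gives mass about $1/H$ to $x$ after a click. Erasing that mass at once costs about $1/H$ in KL per click, so $L_{\rm KL}\approx H^{-2}$.

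Erasing gradually is cheaper, because KL is locally quadratic: removing mass $\beta$ over $wH$ steps costs about $\beta/(wH)$. Meanwhile the decoy can only click at rate $1/(wH)$, or silence would refute it. With probability about $w$, a new reset interrupts the process and leaves mass about $w$ on $x$, which must be erased in turn. If erasing $\beta$ has total expected cost $\beta^\theta/H$, then
$$\beta^\theta\approx\min_w\{\beta/w+w\cdot w^\theta\},\qquad\text{so}\qquad\theta=\frac{1+\theta}{2+\theta},\qquad\theta=\frac1\Phi .$$
Erasing $\beta=1/H$ once every $H$ steps then costs $H^{-2-\theta}=H^{-\Phi^2}$ per step.

**The environment.** Let $H\ge10$. For $j\ge0$, set
$$N_j=\lceil H^{1-p^j}/8\rceil,\qquad r_j=\frac{4N_j}{H-1}<1 .$$
There is one action. The states are $x$ and the decoys $(j,n)$, with *level* $j\ge0$ and *timer* $1\le n\le N_{j+1}$. For a decoy, let $j^+=j+1$ if $n>1$ and $j^+=0$ if $n=1$, and put
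$$r_{j,n}=r_j\Big(\frac n{N_{j+1}}\Big)^4,\qquad g_{j,n}=\frac{1+r_{j,n}}{4N_{j^+}}\le\frac1{2n}.$$
A reset emits a click and moves to $x$. When there is no reset:

- the state $x$ is silent and stays put;
- the decoy $(j,n)$ clicks with probability $g_{j,n}$ and moves to $(j^+,N_{j^++1})$;
- otherwise, the decoy is silent and moves to $(j,\max\{n-1,1\})$.

Formally, the last observation is stored in the state and the sensor reads it. The sequence $N_j$ is eventually constant, so all high levels are identical. Merging them gives a finite POMDP.

**The believer.** Let $q_{j,n}=(r_{j,n}\delta_x+\delta_{(j,n)})/(1+r_{j,n})$ and $b_0=q_{0,N_1}$. Given $q_{j,n}$ and an observation, the encoder outputs $q_{j',n'}$, where $(j',n')$ is the successor of $(j,n)$ under that observation. On all other inputs it equals $\tau$.

**Lemma 4.1 (Stubbornness).** *This encoder satisfies $1/32\le q_t/\tilde q_t\le3$ on the support of $\tilde q_t$, and*
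$$\langle\chi^2(q_t\,\|\,\tilde q_t)\rangle\le CH^{-\Phi^2},\qquad\liminf_{t\to\infty}\mathbb E\,d_{TV}(b_t,q_t)\ge\tfrac12 .$$

*Remark 2 (Returns).* Add two actions that leave the dynamics unchanged, with reward $1$ for correctly answering "$x$" or "decoy". An agent acting greedily on $b_t$ earns average reward $1$. One acting greedily on $q_t$ always answers "decoy" and earns $0$.

## 5 Conclusion

The proxy that WBU minimizes does certify its beliefs, with no assumption on the sensor. Hiding the resets lowers the required loss from $H^{-2}$ to $H^{-\Phi^2}$, and changing to another smooth divergence does not help.

**Future work.** Our lower bound concerns what a small loss implies. We do not claim that gradient descent finds the stubborn believer. It also remains open whether losses that use the true state during training, such as the regularizers of WBU, can restore the threshold $H^{-2}$.

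# Appendix

## A Proof of Theorem 3.1: The Upper Bound

We build a bounded potential $\Psi(b,q)$ with three properties:

1. observations do not decrease it on average;
2. resets increase it whenever $q$ differs from $b$;
3. the encoder can only cancel that increase by paying proxy loss.

### A.1 Warm Up: Soft Overlaps

Let $\sigma(z)=z/(1+z)$. For $m\ge0$, define
$$S_m(b,q)=\sum_{s:\,b(s)>0}b(s)\,\sigma\Big(m\sqrt{q(s)/b(s)}\Big),\qquad J_m(b,q)=\sigma(m)-S_m(b,q).$$
The overlap $S_m$ lies in $[0,1]$, is continuous in $(m,b,q)$, and is nondecreasing in $m$.

**Lemma A.1.** *For all distributions $b,q,q'$, with $e=d(q,q')$:*

(a) $\dfrac{m}{2(1+m)^2}\,d(b,q)^2\le J_m(b,q)\le\dfrac m2\,d(b,q)^2$;

(b) $|S_m(b,q')-S_m(b,q)|\le m\,\big(d(b,q)\,e+e^2/2\big)$;

(c) $S_m(b\mathbf P_a,q\mathbf P_a)\ge\kappa\,\sigma(m)+(1-\kappa)\,S_m(b,q)$;

(d) $S_m(b,q)=\mathbb E_{o\sim Z_b}\,S_{m\sqrt{Z_q(o)/Z_b(o)}}(b^o,q^o)$.

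*Proof.* For (a) and (b), assume $b>0$ by continuity. Let $y=\sqrt{q/b}$, so that $\mathbb E_by^2=1$ and $\mathbb E_b(y-1)^2=d(b,q)^2$. Then $J_m=\mathbb E_bf(y)$, where
$$f(y)=\sigma(m)-\sigma(my)+\frac{m\,(y^2-1)}{2(1+m)^2},\qquad f(1)=0 .$$
With $k(y)=(1+my)^{-2}$, we have
$$\frac{f'(y)}{y-1}=m\Big[k(1)+\frac{k(1)-k(y)}{y-1}\Big].$$
Since $k$ is convex and nonincreasing, the last fraction lies between $0$ and $k(0)-k(1)=1-k(1)$. Hence
$$\frac m{(1+m)^2}\le \frac{f'(y)}{y-1}\le m .$$
Integrating from $1$ gives (a). Integrating from $y$ to $y'=\sqrt{q'/b}$ gives
$$|f(y')-f(y)|\le m\big(|y-1|\,|y'-y|+(y'-y)^2/2\big),$$
and (b) follows by Cauchy–Schwarz.

For (c), the map $F(v,w)=v\,\sigma(m\sqrt{w/v})$ is the perspective of a concave function. It is therefore homogeneous and superadditive. By Assumption 1,
$$F\big(b\mathbf P_a(s'),q\mathbf P_a(s')\big)\ge\kappa\,\nu(s')\,\sigma(m)+(1-\kappa)\sum_s\mathbf P'(s'\mid s,a)\,F(b(s),q(s)).$$
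Summing over $s'$ gives (c).

For (d), whenever $Z_b(o)>0$ and $b^o(s)>0$,
$$\frac{Z_q(o)}{Z_b(o)}\cdot\frac{q^o(s)}{b^o(s)}=\frac{q(s)}{b(s)},$$
both sides being zero if $Z_q(o)=0$. Now use $b=\mathbb E_{o\sim Z_b}b^o$. ∎

### A.2 A Two-Scale Potential

Let $u_0=(\kappa/300)^\Phi$. By (1) and $\kappa\le1/2$,
$$u_0=\kappa u_0^p/300,\qquad u_0^p\le0.02,\qquad\kappa u_0^p=300^{-1/\Phi}\kappa^\Phi. \tag{2}$$
Given a pair of distributions, a scale $u\in[u_0,1]$, and $\lambda\ge0$, put
$$A(u,\lambda)=u^p\,S_{\sqrt{\lambda/u}},\qquad X(u,\lambda)=A(u,\lambda)+\tfrac12A(u^p,\lambda).$$
The *score* of $(u,\lambda)$ is
$$X(u,\lambda)-\lambda+u_0^p\,\mathbf 1_{u=u_0},$$
and $\Psi(b,q)$ is the largest score. The score is upper semicontinuous and is negative for $\lambda>2$. So the maximum is attained, and $0\le\Psi\le2$.

**Lemma A.2 (Observations).** $\mathbb E_{o\sim Z_b}\Psi(b^o,q^o)\ge\Psi(b,q)$.

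*Proof.* Let $(u,\lambda)$ be optimal for $(b,q)$. For $(b^o,q^o)$, use $(u,\lambda_o)$ with $\lambda_o=\lambda Z_q(o)/Z_b(o)$. Lemma A.1(d) shows that the expectation of $X$ is unchanged, while $\mathbb E_{o\sim Z_b}\lambda_o\le\lambda$. ∎

**Lemma A.3 (Drift).** *For all $b,\tilde q,q$ and every action $a$, with $D=d(b,\tilde q)$ and $e=d(\tilde q,q)$,*
$$\Psi(b\mathbf P_a,q\mathbf P_a)\ \ge\ \Psi(b,\tilde q)+c\,\kappa D^2\,\mathbf 1_{D\le1}+c\,\kappa^\Phi\,\mathbf 1_{D>1}-82He^2 .$$

*Proof.* Unless stated otherwise, all quantities refer to $(b,\tilde q)$. Given $(u,\lambda)$, write
$$m_1=\sqrt{\lambda/u},\qquad m_2=\sqrt{\lambda/u^p},\qquad\mathcal J=u^pJ_{m_1}+\tfrac12u^{p^2}J_{m_2}.$$

**Part 1: Size of the optimum.** Let $(u,\lambda)$ be optimal. The score of $(u^p,\lambda)$ is at least $A(u^p,\lambda)-\lambda$. Optimality therefore gives
$$\tfrac12A(u^p,\lambda)\le A(u,\lambda)+u_0^p\le2u^p .$$
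Comparing with $(u,0)$ gives $\lambda\le X(u,\lambda)$. Thus
$$\lambda\le X(u,\lambda)\le3u^p,\qquad\Psi\le4u^p. \tag{3}$$

**Part 2: The second scale pays for the first.** Consider any pair $(u,\lambda)$ with $\lambda\le3u^p$, so that $m_2\le2$. By Lemma A.1(b) and (c),
$$S_m(b\mathbf P_a,q\mathbf P_a)\ge S_m+\kappa J_m-m\,(De+e^2/2). \tag{4}$$
Passing from $(b,\tilde q)$ to $(b\mathbf P_a,q\mathbf P_a)$ thus changes the score of $(u,\lambda)$ by at least $\kappa\mathcal J-\Lambda(De+e^2/2)$, where
$$\Lambda=u^pm_1+\tfrac12u^{p^2}m_2=\sqrt\lambda\,\Big(u^{p-1/2}+\tfrac12(u^p)^{p-1/2}\Big)\le\tfrac32\sqrt\lambda\,u^{p-1/2}.$$
The golden ratio enters here. Since $3p-1=p^2$,
$$\Lambda^2\le\tfrac94\,m_2^2\,u^{3p-1}=\tfrac94\,m_2^2\,u^{p^2}\le9 .$$
Lemma A.1(a) and $m_2\le2$ then give
$$\mathcal J\ge\frac{u^{p^2}m_2D^2}{36}\ge\frac{\Lambda^2D^2}{162}. \tag{5}$$
Hence $\Lambda De\le\sqrt{162\mathcal J}\,e\le\kappa\mathcal J/2+81He^2$. Also $\Lambda e^2/2\le He^2$. We obtain
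$$\Psi(b\mathbf P_a,q\mathbf P_a)\ge\operatorname{score}(u,\lambda)+\kappa\mathcal J/2-82He^2. \tag{6}$$

**Part 3: Bounding $\mathcal J$ from below.** Let $(u,\lambda)$ be optimal again. We claim that
$$\lambda\ge u\quad\Longrightarrow\quad\mathcal J\ge u^pD^2/162. \tag{7}$$
Here $m_1\ge1$. If $S_{m_1}\le1/4$, then $J_{m_1}\ge1/4\ge D^2/8$, which suffices. Otherwise, compare with the pair $(u^p,m_1^2u^p)$ and use (3):
$$\tfrac14u^{p^2}-m_1^2u^p\le\Psi\le4u^p\le4m_1^2u^p .$$
It follows that $m_2^2=m_1^2u^{1-p}\ge u^{(1-p)^2}/20=u^p/20$. The first inequality of (5) gives $\mathcal J\ge u^{p^2+p/2}D^2/162$. This proves (7), because $p^2+p/2\le p$ and $u\le1$.

If instead $\lambda<u$, then $m_2\le m_1<1$. For $m\le1$, Lemma A.1(a) gives $J_m\ge mD^2/8\ge S_mD^2/8$. Combining this case with (7) and (3), we always have
$$\mathcal J\ge X(u,\lambda)\,D^2/486. \tag{8}$$

**Part 4: Conclusion.** Suppose that $D\le1$. By Lemma A.1(a), the pair $(1,1/25)$ has score at least $\frac32(\frac16-\frac1{10})-\frac1{25}=0.06$. So the optimal pair has $X\ge\Psi-u_0^p\ge0.04$, and (6) and (8) give the claim.

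Suppose that $D>1$. By (2), it suffices to gain $c\kappa u_0^p$ in (6). There are three cases for the optimal pair.

- If $u>u_0$, comparison with $(u_0,0)$ gives $X(u,\lambda)\ge u_0^p$. Apply (8).
- If $u=u_0$ and $\lambda\ge u_0$, apply (7).
- If $u=u_0$ and $\lambda<u_0$, use (6) with the pair $(u_0,u_0)$ instead. As $X$ is nondecreasing in $\lambda$, its score is at least $\Psi-u_0$. It has $\mathcal J\ge u_0^pJ_1\ge u_0^p/8$. By (2), the net gain is at least $\kappa u_0^p(\frac1{16}-\frac1{300})$. ∎

### A.3 From the Drift to the Belief Loss

Let $D_t=d(b_t,\tilde q_t)$ and $e_t=d(\tilde q_t,q_t)$. Given the history and $a_t$, the next observation has law $Z_{b_t\mathbf P_{a_t}}$. Lemmas A.2 and A.3 therefore give
$$\mathbb E\,\Psi(b_{t+1},\tilde q_{t+1})\ge\mathbb E\big[\Psi(b_t,\tilde q_t)+c\kappa D_t^2\mathbf 1_{D_t\le1}+c\kappa^\Phi\mathbf 1_{D_t>1}-82He_t^2\big].$$
Average over $t$. Since $\Psi$ is bounded and $\langle e_t^2\rangle\le L_{\rm KL}$,
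$$\langle D_t^2\mathbf 1_{D_t\le1}\rangle\le CH^2L_{\rm KL},\qquad\langle\mathbf 1_{D_t>1}\rangle\le CH^{1+\Phi}L_{\rm KL}.$$
Finally, $d_{TV}(b_t,q_t)\le e_t+D_t\mathbf 1_{D_t\le1}+\mathbf 1_{D_t>1}$. Jensen's inequality yields
$$L_\tau\le C\big(H\sqrt{L_{\rm KL}}+H^{\Phi^2}L_{\rm KL}\big).$$
Together with $L_\tau\le1$, this is the upper bound of Theorem 3.1. ∎

### A.4 Proof of Corollary 3.3

For $m>0$, termwise algebra gives
$$S_m(b,q)=m\big(1-\tfrac12d(b,q)^2\big)-m^2S_{1/m}(q,b).$$
By Lemma A.1(b) and the triangle inequality, moving the *first* argument of $S_m$ by Hellinger distance $\xi$ changes it by at most $2m\,(d(b,q)\,\xi+\xi^2/2)$.

Let $b_t^\star$ be the true conditional law of $\bar s_t$ given the history, and now set $D_t=d(b_t^\star,\tilde q_t)$. Let $\mu_t$ be the true law of $(\bar s_{t+1},o_{t+1})$ given the history and $a_t$. Let $\hat b_t$ and $\hat q_t$ be the laws of that pair predicted by the model from $b_t^\star$ and $q_t$.

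Put $\xi_t=d(\mu_t,\hat b_t)$. Joint convexity of $d^2$ gives $\langle\xi_t^2\rangle\le L_{\rm model}$. Moreover,
$$S_m(\hat b_t,\hat q_t)=S_m(b_t^\star\mathbf P_{a_t},q_t\mathbf P_{a_t}),\qquad d(\hat b_t,\hat q_t)\le D_t+e_t .$$
So (4) holds with $S_m(\mu_t,\hat q_t)$ on the left and $e_t+2\xi_t$ in place of $e$. The proof of Lemma A.3 then applies to $\Psi(\mu_t,\hat q_t)$.

Conditioning $\mu_t$ and $\hat q_t$ on their second coordinate gives $b_{t+1}^\star$ and $\tilde q_{t+1}$. Lemma A.2 and Section A.3 therefore bound $\langle d_{TV}(b_t^\star,q_t)\rangle$ as claimed. Taking $\varphi=\tau$ along the same histories bounds $\langle d_{TV}(b_t^\star,b_t)\rangle$ too. The triangle inequality concludes. ∎

## B Lower Bounds

### B.1 Proof of Lemma 4.1

We have $N_0=1$. For $j\ge1$, $H^{1-p^j}\ge10^{1-p}>4$, so
$$H^{1-p^j}/8\le N_j\le H^{1-p^j}/4. \tag{9}$$

**Part 1: Cost of a step.** Suppose that the current belief is $q_{j,n}$. After a click, Bayes' rule gives weight $\kappa$ to $x$ and weight $(1-\kappa)/(4N_{j^+})$ to the successor decoy. Their ratio is $r_{j^+}$, so the encoder is exact.

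After a silence, the Bayes odds for $x$ are $\tilde r=r_{j,n}/(1-g_{j,n})\le2r_{j,n}$. The encoder outputs odds $r'=r_{j,\max\{n-1,1\}}$. Since $g_{j,n}\le1/(2n)$,
$$\max\{1/32,\ 1-5/n\}\le r'/\tilde r\le1 .$$
With $\tilde r\le2$, this gives $1/32\le q_t/\tilde q_t\le3$. The cost of the step is
$$\chi^2(q_t\,\|\,\tilde q_t)=\frac{(\tilde r-r')^2}{\tilde r\,(1+r')^2}\le\frac{25\,\tilde r}{n^2}\le\frac{50\,r_j\,n^2}{N_{j+1}^4}.$$

**Part 2: Cost of a visit.** A *visit* of the believer to level $j$ lasts from one click to the next. Each timer value $n\ge2$ occurs at most once. The expected number of steps with $n=1$ is at most $H$, since every reset is a click. By (9), $N_{j+1}^3\ge H/512$. The expected cost of a visit is therefore at most
$$\frac{50\,r_j}{N_{j+1}}+\frac{50\,r_jH}{N_{j+1}^4}\le\frac{C\,r_j}{N_{j+1}}\le C\,H^{-1-(1-p)p^j}. \tag{10}$$

**Part 3: Frequency of visits.** The expected cost before the first reset is at most $50H$, which does not affect long-run averages. From that reset on, the state is $x$ and clicks occur independently with probability $\kappa$. A visit to level $j$ is then followed by one to level $j+1$ with probability at most $\kappa N_{j+1}\le\frac14H^{-p^{j+1}}$.

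Let $V_j$ be the expected number of visits to level $j$ that start between the first reset and time $T$. Let $w_j$ be the probability that the first reset starts a visit to level $j$. Then
$$V_0\le\kappa T,\qquad V_{j+1}\le\tfrac14H^{-p^{j+1}}V_j+w_{j+1}.$$
By (1), $p+\dots+p^j=(1-p)(1-p^j)$. Unrolling the recursion gives
$$V_j\le\kappa T\,4^{-j}H^{-(1-p)(1-p^j)}+w'_j,\qquad\textstyle\sum_jw'_j\le4/3. \tag{11}$$

**Combining the parts.** When (10) is multiplied by (11), the terms $p^j$ in the exponents cancel. Divide by $T$ and let $T\to\infty$:
$$\langle\chi^2(q_t\,\|\,\tilde q_t)\rangle\le C\kappa\sum_{j\ge0}4^{-j}H^{-1-(1-p)}\le CH^{-(3-p)}=CH^{-\Phi^2}.$$
Finally, $\mathbb E\,b_t(x)=\Pr(s_t=x)\to1$, whereas $q_t(x)<1/2$ at all times. ∎

### B.2 Completing the Lower Bounds

**A single decoy.** Keep $x$ and the resets of Section 4, but use one decoy. Absent a reset, it stays put and clicks with probability $1/2$. Start in the decoy. Let the encoder remain certain of the decoy whenever it was so before, and equal $\tau$ otherwise. Its one-step error in total variation is $0$ after a silence and $2\kappa/(1+\kappa)$ after a click. Thus $L_{\mathcal W}\le2H^{-2}$, while $\mathbb E\,d_{TV}(b_t,q_t)\to1$.

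**Dilution.** Take either decoy example, with one-step loss at most $\varepsilon_0$, and let $\rho\in(0,1]$. At every step, with an independent probability $\eta$, restart the process: from $b_0$ with probability $\rho$, and from $x$ otherwise. Two new observations announce these two events, and the encoder updates exactly on them. Assumption 1 still holds with the same $H$.

After a restart from $x$, both losses vanish until the next restart. Each long-run average therefore equals
$$\rho\sum_{t\ge1}\eta(1-\eta)^t\,\mathbb E\,Y_t,$$
where $Y_t$ is the corresponding bounded quantity in the original example. As $\eta\to0$, these Abel means lie asymptotically between the lower and upper Cesàro limits. So for small $\eta$, the one-step loss is at most $2\rho\varepsilon_0$ and $L_\tau\ge\rho/4$.

Choose $\rho=\min\{1,\varepsilon/(2\varepsilon_0)\}$. The single decoy gives $L_\tau\ge c\min\{1,H^2\varepsilon\}$ with $L_{\mathcal W}\le\varepsilon$. For $H\ge10$, Lemma 4.1 gives
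$$\mathcal E(H,\varepsilon)\ge c\min\{1,H^{\Phi^2}\varepsilon\}. \tag{12}$$

**A drifting bit.** Let the state be a fair bit that is redrawn at each reset. Resets are announced and nothing else is observed, so $b_t$ is uniform. Fix $0<\alpha\le1/4$. The encoder gives mass $\frac12+z_t$ to the value $1$, where $z_t=0$ initially and at resets, and $z_t=(1-\kappa)z_{t-1}+\kappa\alpha$ otherwise.

Each step has total variation error at most $\kappa\alpha$, $\chi^2$ error at most $6\kappa^2\alpha^2$, and $q_t/\tilde q_t\in[\frac12,\frac32]$. Meanwhile,
$$L_\tau=\lim_t\mathbb E\,z_t=\frac{(1-\kappa)\,\alpha}{2-\kappa}\ge\frac\alpha3 .$$
Taking the largest admissible $\alpha$ gives $L_\tau\ge c\min\{1,H\varepsilon\}$ with $L_{\mathcal W}\le\varepsilon$, and $L_\tau\ge c\min\{1,H\sqrt\varepsilon\}$ with $L_{\rm KL}\le\varepsilon$.

The last bound also implies (12) for $H<10$. This proves all lower bounds in Theorems 3.1 and 3.2. ∎

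## C Proof of Theorem 3.2: The Upper Bounds

Define
$$G(b,q)=d_{TV}(b\otimes q,\ q\otimes b)=\tfrac12\sum_{s,s'}|b(s)q(s')-b(s')q(s)| .$$
Taking a marginal gives $d_{TV}\le G$. The triangle inequality gives $|G(b,q)-G(b,q')|\le2d_{TV}(q,q')$. No transition function increases $G$. Since every row of $\mathbf P_a\otimes\mathbf P_a$ dominates $\kappa^2\,\nu\otimes\nu$,
$$G(b\mathbf P_a,q\mathbf P_a)\le(1-\kappa^2)\,G(b,q).$$

**Lemma C.1.** $\mathbb E_{o\sim Z_b}G(b^o,q^o)\le G(b,q)$.

*Proof.* Let $B=\{s:q(s)=0\}$, let $r=b/q$ off $B$, and let $F(v)=q(r\le v)$. The usual formula for Gini's mean difference gives
$$G(b,q)=b(B)+\int_0^\infty F(v)(1-F(v))\,dv .$$
If $Z_b(o),Z_q(o)>0$, then $b^o/q^o=r\,Z_q(o)/Z_b(o)$ on the support of $q^o$. With $F_o(v)=q^o(r\le v)$, we get
$$Z_b(o)\,G(b^o,q^o)\le Z_b(o)\,b^o(B)+Z_q(o)\int_0^\infty F_o(v)(1-F_o(v))\,dv .$$
This is trivial when $Z_b(o)=0$. It also holds when $Z_q(o)=0<Z_b(o)$, since then $b^o(B)=1$. Sum over $o$, using $F=\sum_oZ_q(o)F_o$ and the concavity of $z(1-z)$. ∎

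Combining these facts,
$$\mathbb E\,G(b_{t+1},q_{t+1})\le(1-\kappa^2)\,\mathbb E\,G(b_t,q_t)+2\,\mathbb E\,d_{TV}(q_{t+1},\tilde q_{t+1}).$$
Averaging over $t$ gives $L_\tau\le2H^2L_{\mathcal W}$.

Suppose now that resets are observable. With probability $\kappa$, a reset occurs and $b_{t+1}=\tilde q_{t+1}$. Otherwise, $b_{t+1}$ and $\tilde q_{t+1}$ are obtained by conditioning $b_t\mathbf P'_{a_t}$ and $q_t\mathbf P'_{a_t}$, and Lemma C.1 applies to that pair. The factor $1-\kappa^2$ thus improves to $1-\kappa$, which gives $L_\tau\le2HL_{\mathcal W}$. Pinsker's and Jensen's inequalities give $L_{\mathcal W}\le\sqrt{L_{\rm KL}/2}$, and the last bound follows. ∎
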